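\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,algo2e]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Mixed-Sample SGD with Many Sources:\\ the Computational Price of Adaptive Transfer in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one source of data, an SGD procedure can adapt to the unknown quality of that source. With $K$ sources, the natural benchmark is the best weighted combination of them. Under covariate shift, finding it is a non-convex problem even for least squares, and existing guarantees require a search over exponentially many weights.

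We give a polynomial-time mixed-sample SGD for linear regression that comes within a factor $1+\gamma$ of this benchmark, using a number of target labels that is logarithmic in $K$ and independent of the dimension. A batch variant has the fast remainder $\tilde O(K/n_Q)$. The cost is $K^r$, where $r\asymp\sqrt{\kappa_P}\log(2\kappa_Q/\gamma)$ and $\kappa_P,\kappa_Q$ measure covariate shift. This exponent is inherent. For every $r$, we determine exactly the best factor attainable with $O(K^r)$ statistical queries to the target, and show that any smaller factor takes $\Omega(K^{r+1})$ queries. We do so both for known and for unknown target covariance, and the two answers differ. If sparse noisy parities are hard, the order of the exponent is optimal among all algorithms.
\end{abstract}

\section{Introduction}

A learner in supervised transfer has a few labeled target examples and many labeled source examples, and must decide how far to trust the latter. Deng and Kpotufe \cite{DK} asked whether this decision can be made inside an efficient optimization procedure, without cross-validation and without losing statistical guarantees. They showed that it can for one source, by an SGD that tunes its own sampling rate.

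Cross-validation is most costly when there are many sources. Given empirical risks $\hat R_1,\dots,\hat R_K$, each weight vector $w$ in the simplex yields a weighted least squares solution $\hat\theta_w$. One would like to match
\[
\cE^*=\min_w\cE_Q(\hat\theta_w),
\]
where $\cE_Q$ is the target excess risk. Mansour et al.\ \cite{MMRSW} showed that few target labels suffice for this, whatever the dimension. Their procedure, however, trains and validates $(K/\epsilon)^{K-1}$ models. The map $w\mapsto\hat\theta_w$ is linear if all sources share one covariance matrix. Otherwise it is a rational map of high degree, and $\cE_Q(\hat\theta_w)$ need not be convex in $w$. So the question of \cite{DK} becomes whether adaptivity is possible in polynomial time at all.

We show that it is, and we find its price. Suppose that we compete with mixtures whose covariance has spectrum in an interval of ratio $\kappa_P>1$, and that the target covariance has condition number at most $\kappa_Q$. Put
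\[
a=\log\frac{\sqrt{\kappa_P}+1}{\sqrt{\kappa_P}-1},\qquad b=\log\sqrt{\kappa_Q},
\]
and for an integer $r\ge1$ define
\begin{equation}\label{eq:C}
C_r=\begin{cases}1+\dfrac1{\sinh^2(ra-b)}&\text{if }ra>b,\\[2mm] \infty&\text{otherwise,}\end{cases}
\qquad\qquad C_r^\circ=1+\frac{\kappa_Q}{\sinh^2(ra)}.
\end{equation}
Our procedures use $K^r$ search directions per step. With $n_Q$ target labels, they achieve
\[
\cE_Q(\hat\theta)\le C'\,\cE^*+\tilde O\Big(\min\Big\{\frac K{n_Q},\sqrt{\frac{\log K}{n_Q}}\Big\}\Big)
\]
for any $C'>C_r$, and for any $C'>C_r^\circ$ if the target covariance is known. Both constants tend to $1$ geometrically in $r$.

Both constants are also exactly optimal. A learner that knows the sources completely, and consults the target through statistical queries, attains them with $O(K^r)$ queries and needs $\Omega(K^{r+1})$ queries to do better. For example, if $\kappa_P=\kappa_Q=9$, the best possible factors are as follows.
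\begin{center}
\begin{tabular}{l|ccccc}
number of queries & $K$ & $K^2$ & $K^3$ & $K^4$ & $K^5$\\\hline
target covariance unknown & $\infty$ & 12.76 & 1.76 & 1.15 & 1.04\\
target covariance known & 17 & 3.56 & 1.58 & 1.14 & 1.04
\end{tabular}
\end{center}

The idea of the procedure is to sample \emph{sequences} of $r$ sources. Each sequence defines a search direction. If its entries are drawn independently from $w$, the mean direction points almost exactly at $\hat\theta_w$. We prove that the inner product of this mean with the target gradient is at least $\cE_Q(\theta)-C_r\,\cE_Q(\hat\theta_w)$ at every $\theta$. The non-convex search over $w$ thereby becomes a linear problem over distributions on sequences. For the lower bounds, we construct sources whose weighted least squares solution computes a parity of $r+1$ bits, in such a way that the inequalities of the upper bound are tight.

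\paragraph{Further Background.}
The closest statistical result is that of \cite{MMRSW}, who also propose a gradient method as a heuristic. Wegel et al.\ \cite{WDSY} replace the grid of weights by a cover of the Pareto front, which can also be exponentially large. Statistical limits of adaptation to many sources are studied in \cite{HK,CM}.

On the algorithmic side, Thudi et al.\ \cite{MixMin} obtain a convex problem in the absence of covariate shift. Exponential reweighting by alignment with a target gradient is used in DoGE \cite{DoGE}, and the case $r=1$ of our first procedure is a variant of it. MeritFed \cite{Merit} provably competes with the pool of sources that have the target's distribution. Das et al.\ \cite{Das} show that looking several steps ahead helps in data mixing; their global guarantee assumes that the target risk is convex in $w$. To our knowledge, no earlier polynomial-time method comes within a factor $1+\gamma$ of $\cE^*$ under covariate shift with a dimension-free number of target labels.

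We borrow several tools. Chebyshev step sizes go back to \cite{Young}, and the sharpness of their error bound to \cite{Green}. Products of independently sampled Hessians are used in \cite{ABH}, and multipliers for quadratic constraints in \cite{LRP}. Our query bound uses the correlation method of \cite{BFJKMR,FGRVX,DKS}. Encoding a computation in a linear system is familiar from \cite{HHL}, and turning a learner into a distinguisher from \cite{DLS}.

\section{Setup and Preliminaries}

\paragraph{Data and Risks.}
The loss is $\ell(\theta;x,y)=(\theta^\top x-y)^2$, with $\theta,x\in\R^d$. The learner receives $n_Q$ independent examples from a target distribution $Q$. We write $R_Q$ for the target risk, $\theta_Q^*$ for its minimizer, and $\Sigma_Q=\E_QXX^\top$. The excess risk is $\cE_Q(\theta)=(\theta-\theta_Q^*)^\top\Sigma_Q(\theta-\theta_Q^*)$.

\paragraph{Empirical Quantities.}
There are $K$ source samples $S_1,\dots,S_K$, of total size $n_P$. We condition on them throughout, and make no assumption on how they were generated. Let $\hat R_k$ be the average loss on $S_k$, let $\hat\Sigma_k$ be the average of $xx^\top$ on $S_k$, and let $g_k=\frac12\nabla\hat R_k$. For a probability vector $w$ on $[K]$, the symbols $\hat R_w,\hat\Sigma_w,g_w$ denote the corresponding weighted sums, and $\hat\theta_w$ minimizes $\hat R_w$. Thus $g_w(\theta)=\hat\Sigma_w(\theta-\hat\theta_w)$.

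\paragraph{Relating the Sources to $Q$.}
Fix $0<\mu_P<L_P$ and $0<\mu_Q\le L_Q$, and set $\kappa_P=L_P/\mu_P$ and $\kappa_Q=L_Q/\mu_Q$.

\begin{definition}[Benchmark]
Let $\cW=\{w:\mu_PI\preceq\hat\Sigma_w\preceq L_PI\}$ and $\cE^*=\min_{w\in\cW}\cE_Q(\hat\theta_w)$.
\end{definition}

The set $\cW$ is the whole simplex if every source satisfies these spectral bounds. In general, individual sources may be singular.

\begin{assumption}\label{as:cov}
The set $\cW$ is nonempty, $\mu_QI\preceq\Sigma_Q\preceq L_QI$, and $\hat\Sigma_k\preceq HI$ for all $k$. The initial point satisfies $\cE_Q(\theta_0)\le\Delta$ for some $\Delta>0$, and $\|g_k(\theta_0)\|\le G$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $\theta$ in $\Theta_0=\{\theta:\cE_Q(\theta)\le2\Delta\}$ and all unit vectors $v$,
\[
\E_Q\exp\big(|\ip{\nabla\ell(\theta;X,Y)}v|/\sigma\big)\le2 .
\]
\end{assumption}

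Assumption \ref{as:noise} concerns one direction at a time. For Gaussian features and label noise of variance $\sigma_y^2$, it holds with $\sigma^2\lesssim L_Q(\sigma_y^2+\Delta)$ in every dimension.

The features may first be whitened by any reference covariance, such as that of the pooled sources. Hence $\kappa_P$ and $\kappa_Q$ measure shift between covariances, and need not reflect their conditioning in the original coordinates. After whitening by $\Sigma_Q$, for instance, $\hat\Sigma_w$ has condition number $\lambda_{\max}(\hat\Sigma_w^{-1}\Sigma_Q)\,\lambda_{\max}(\Sigma_Q^{-1}\hat\Sigma_w)$, a two-sided form of the coefficient in \cite{DK}.

\paragraph{Additional Notation.}
The learner knows $\mu_P,L_P,\mu_Q,L_Q,H,G,\Delta,\sigma$. A family of instances is \emph{bounded} if these eight numbers stay fixed as $K$ and $d$ grow. We treat two settings together, writing
\[
C=C_r\ \text{ if $\Sigma_Q$ is unknown},\qquad C=C_r^\circ\ \text{ if $\Sigma_Q$ is known}.
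\]
In both the upper and the lower bounds, the learner may output any vector of $\R^d$, not only one of the form $\hat\theta_w$. Note that $\cosh a=(\kappa_P+1)/(\kappa_P-1)$. We put $\delta=\sech(ra)$.

\section{Procedure}

\paragraph{Key Search Directions.}
Fix $r$ with $C<\infty$. Define step sizes $h_j$ by
\[
\frac1{h_j}=\frac{L_P+\mu_P}2-\frac{L_P-\mu_P}2\cos\frac{(2j-1)\pi}{2r},\qquad j=1,\dots,r .
\]
For $k'=(k_2,\dots,k_r)\in[K]^{r-1}$, let $W_{k'}$ be the linear map that sends $y$ to $x_r$, where
\[
x_1=h_1y,\qquad x_j=x_{j-1}+h_j\big(y-\hat\Sigma_{k_j}x_{j-1}\big)\quad(2\le j\le r).
\]
The direction attached to a sequence $k=(k_1,k')\in[K]^r$ is
\[
v_k(\theta)=\Gamma\,W_{k'}\,g_{k_1}(\theta),\qquad
\Gamma=\begin{cases}\coth(ra)\coth(ra-b)\,I&\text{if $\Sigma_Q$ is unknown},\\[1mm]
C\mu_Q\big(\delta^2\Sigma_Q+(1-\delta^2)\mu_QI\big)^{-1}&\text{if $\Sigma_Q$ is known}.\end{cases}
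\]
Computing it takes one pass over each of the $r$ sources in the sequence. We also add an index $0$ with $v_0=0$, which lets the procedure reject all sources.

\paragraph{Mixed-Sample SGD.}
Algorithm \ref{alg:sgd} maintains a sampling distribution over sequences. It uses each target example once, and only to update that distribution.

\begin{algorithm2e}[h]
\DontPrintSemicolon
\caption{Mixed-Sample SGD over Source Sequences}\label{alg:sgd}
\textbf{Input:} $\theta_0$, step sizes $\eta,\beta$, and $\pi_0$ uniform on $\{0\}\cup[K]^r$.\;
\For{$t=0,\dots,n_Q-1$}{
Draw $k_t\sim\pi_t$ and set $\theta_{t+1}=\theta_t-\eta\,v_{k_t}(\theta_t)$.\;
With a fresh target example $(X_t,Y_t)$, set $s_t(k)=\ip{\nabla\ell(\theta_t;X_t,Y_t)}{v_k(\theta_t)}$ for all $k$.\;
Set $\pi_{t+1}(k)\propto\pi_t(k)\exp(\beta s_t(k))$.\;}
\textbf{Output:} $\hat\theta=\frac1{n_Q}\sum_{t<n_Q}\theta_t$.
\end{algorithm2e}

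Algorithm \ref{alg:batch} is meant for moderate $K$. It groups the directions into subspaces of dimension at most $K$. Let $\Pi_{k'}(\theta)$ be the orthogonal projection onto the span of $\{v_{(i,k')}(\theta):i\in[K]\}$.

\begin{algorithm2e}[h]
\DontPrintSemicolon
\caption{Batch Variant}\label{alg:batch}
\textbf{Input:} $\theta=\theta_0$, number of rounds $J$, threshold $\zeta$.\;
\For{$t=1,\dots,J$}{
Let $\hat g$ be the average of $\nabla\ell(\theta;X,Y)$ over $\lfloor n_Q/J\rfloor$ fresh target examples.\;
Let $\hat p$ be a longest vector among $\Pi_{k'}(\theta)\hat g$, $k'\in[K]^{r-1}$.\;
If $\|\hat p\|<4\zeta$, leave the loop. Otherwise set $\theta\leftarrow\theta-\hat p/(2L_Q)$.\;}
\textbf{Output:} $\hat\theta=\theta$.
\end{algorithm2e}

Once $\Gamma$ is formed, a round of either algorithm costs $O(rK^rdn_P)$ operations.

\section{Main Results}

The following constants do not depend on $K$ or $d$:
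\[
\Omega_r=r\Big(\frac H{\mu_P}\Big)^{r-1},\qquad
D=\frac{C\,\Omega_r}{\mu_P}\Big(G+3H\sqrt{\Delta/\mu_Q}\Big),\qquad
B=D\big(\sigma+\sqrt{L_Q\Delta}\big).
\]

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:cov} and \ref{as:noise} hold, $C<\infty$, and $\tau\in(0,1)$.

\textup{(i)} Let $\Lambda=\log(4(K^r+1)/\tau)$ and $n_Q\ge\Lambda$. Set $\beta=B^{-1}\sqrt{\Lambda/n_Q}$ and $\eta=\Delta/(8B\sqrt{\Lambda n_Q})$. With probability at least $1-\tau$, Algorithm \ref{alg:sgd} satisfies
\[
\cE_Q(\hat\theta)\le\min\Big\{2\Delta,\ \ C\,\cE^*+16B\sqrt{\Lambda/n_Q}\Big\}.
\]

\textup{(ii)} For $\gamma\in(0,1]$, let $\Upsilon=4C\Omega_r\kappa_P/\gamma$, $J=\lceil13\Upsilon^2\kappa_Q\log(2n_Q)\rceil$ and $\Lambda'=\log(5^KK^{r-1}J/\tau)$. Suppose $n_Q\ge2J\Lambda'$, and set $\zeta=4\sigma\sqrt{\Lambda'/\lfloor n_Q/J\rfloor}$. With probability at least $1-\tau$, Algorithm \ref{alg:batch} satisfies
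\[
\cE_Q(\hat\theta)\le\min\Big\{\Delta,\ \ (1+\gamma)\,C\,\cE^*+\frac{\Delta+800\,\Upsilon^2\sigma^2J\Lambda'/\mu_Q}{n_Q}\Big\}.
\]
\end{theorem}

On bounded instances the two remainders are $O(\sqrt{\log K/n_Q})$ and $\tilde O(K/n_Q)$. When all covariances are equal, the problem is convex aggregation, and the smaller remainder is its optimal rate up to logarithms \cite{Tsy}.

For $\gamma\in(0,1]$, the least depths with $C_r\le1+\gamma$ and $C_r^\circ\le1+\gamma$ are, respectively,
\[
r_\gamma=\Big\lceil\frac{b+\arsinh\sqrt{1/\gamma}}a\Big\rceil,\qquad
r_\gamma^\circ=\Big\lceil\frac{\arsinh\sqrt{\kappa_Q/\gamma}}a\Big\rceil .
\]
For $\kappa_P\ge2$, both are of order $\sqrt{\kappa_P}\log(2\kappa_Q/\gamma)$. Theorem \ref{thm:upper} is therefore a polynomial-time approximation scheme at every fixed level of shift. The constants in the remainders are exponential in $r$, hence polynomial in $1/\gamma$. Taking $\gamma\asymp\epsilon/\Delta$ in part (i) gives $\cE_Q(\hat\theta)\le\cE^*+\epsilon$ from $\mathrm{poly}(1/\epsilon)\log K$ labels, with $K^{O(\log(1/\epsilon))}$ directions.

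\paragraph{Adaptivity.}
Let $\theta_0$ be the target ERM on a separate half of the target sample, and let $\Delta=\epsilon_Q$ be its risk bound. Suppose that $S_k$ is drawn from $P_k$. Let $\Sigma_w$ and $\theta_w^*$ be the covariance and risk minimizer of $\sum_kw_kP_k$, and let $\epsilon_w$ be the excess risk of $\hat\theta_w$ under this mixture. Part (ii), with $r$ such that $C\le2$, and the triangle inequality give
\[
\cE_Q(\hat\theta)\lesssim\min\Big\{\epsilon_Q,\ \min_{w\in\cW}\big[\lambda_{\max}(\Sigma_w^{-1}\Sigma_Q)\,\epsilon_w+\cE_Q(\theta_w^*)\big]+\tilde O(K/n_Q)\Big\}.
\]
This has the form of the guarantee of \cite{DK}, with the best mixture in place of a single source, plus the cost of aggregation.

\subsection{Exact Optimality}

A \emph{statistical query} of tolerance $\zeta$ is a function $\varphi(x,y)\in[-1,1]$, answered by any number within $\zeta$ of $\E_Q\varphi$ \cite{Kearns}. It models the evaluation of one statistic, such as a validation loss or a directional derivative, on about $\zeta^{-2}$ target examples. In the next theorem the learner knows all source samples, and computation on them is free.

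\begin{theorem}\label{thm:sq}
Fix $r\ge1$, $\kappa_P>1$ and $\kappa_Q\ge1$. Let $C=C_r$ if $\Sigma_Q$ is unknown, and $C=C_r^\circ$ if it is known.

\textup{(i)} Let $C<\infty$ and $\epsilon>0$. On any bounded family, $O(K^r)$ queries of constant tolerance suffice to find $\hat\theta$ with $\cE_Q(\hat\theta)\le C\cE^*+\epsilon$.

\textup{(ii)} For every $C'\in[1,C)$, there are $\epsilon_0,c_0>0$ and a bounded family with well-specified Gaussian targets such that the following holds. Let $K\ge1/c_0$ and $d$ be multiples of $r+1$, and let $\zeta\in(0,1]$ satisfy $\zeta^4\ge\log K/(c_0d)$. For every randomized learner making at most $c_0\zeta^2K^{r+1}$ queries of tolerance $\zeta$, there are an instance of the family with these $K,d$ and a valid oracle for which
\[
\cE_Q(\hat\theta)\ge C'\cE^*+\epsilon_0\qquad\text{with probability at least }0.9 .
\]
If $C=\infty$, this instance has $\cE^*=0$.
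\end{theorem}

Thus, for every real $t\ge1$, the best factor attainable with $O(K^t)$ queries of tolerance $K^{-o(1)}$ is exactly $C_{\lfloor t\rfloor}$, or $C^\circ_{\lfloor t\rfloor}$ if $\Sigma_Q$ is known. One may take $d=K$.

\begin{remark}[Unlabeled data save computation]
Suppose that some mixture is exactly right, so that $\cE^*=0$. If $\Sigma_Q$ is known, $O(K)$ queries give any fixed accuracy. If it is unknown and $b\ge a$, the number of queries needed is $\Theta(K^{\lfloor b/a\rfloor+1})$, where $b/a\approx\frac14\sqrt{\kappa_P}\log\kappa_Q$ for large $\kappa_P$. In both cases $O(\log K)$ labels suffice.
\end{remark}

\subsection{Hardness for All Algorithms}

In the \emph{$k$-sparse parity problem} with noise rate $\nu$, one is given a uniform matrix $A\in\{\pm1\}^{m\times N}$ and a vector $y\in\{\pm1\}^m$. In the null case, $y$ is uniform and independent of $A$. In the planted case, $y_l=\prod_{i\in I}A_{li}$ for a hidden set $I$ of size $k$, and each entry is then flipped independently with probability $\nu$. The best known algorithms take time $N^{\Theta(k)}$ \cite{FGKP,Val}. Below, time counts arithmetic operations and Gaussian draws.

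\begin{theorem}\label{thm:lpn}
Fix $r\ge1$, $\kappa_P>1$, $\kappa_Q\ge1$ and $C'\in[1,C_r^\circ)$. There are $\epsilon_0,c_0,\nu>0$ and a bounded family with known $\Sigma_Q$ such that the following holds for $K=(r+1)N$, $d=(r+1)m$ and $N,m\ge1/c_0$. Suppose that a learner uses $n_Q\le c_0d$ labels and, on each instance of the family, achieves $\cE_Q(\hat\theta)\le C'\cE^*+\epsilon_0$ with probability at least $0.9$. Then one call to it, and $O(d(n_P+n_Q))$ further operations, distinguish the two cases of $(r+1)$-sparse parity with advantage at least $3/4$.
\end{theorem}

\begin{corollary}\label{cor}
Assume that, for some $c_1\in(0,1]$ and all fixed $k\ge2$ and $\nu\in(0,1/2)$, no algorithm with running time $O(N^{c_1k})$ has advantage $1/2$ for $k$-sparse parity, whatever $m$ it chooses. Fix $\kappa_P,\kappa_Q$ and $\gamma\in(0,1]$. Suppose that, for every bounded family and every $\epsilon>0$, some learner achieves $(1+\gamma)\cE^*+\epsilon$ with probability $0.9$, using $O(K^t)$ labels and time $O(K^t(dn_P)^2)$, where $t\ge0$. Then $t\ge(c_1r_\gamma^\circ-2)/5$.
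\end{corollary}

By Theorem \ref{thm:upper}(i), every $t>r_\gamma$ is achievable. Under the assumption, the optimal exponent is therefore $\Theta(\sqrt{\kappa_P}\log(2\kappa_Q/\gamma))$ whenever $\kappa_P\ge2$ and this quantity is large.

\section{Analysis Overview}

We first prove the two lemmas behind the upper bounds, and then construct the hard instances. The appendices contain the remaining probabilistic arguments.

\subsection{Convergence Analysis}

\begin{lemma}[Mean direction]\label{lem:mean}
Let $w\in\cW$ and $z=\theta-\hat\theta_w$. Draw $k_1,\dots,k_r$ independently from $w$. Then $V=\E\,W_{k'}g_{k_1}(\theta)$ satisfies $\|V-z\|\le\delta\|z\|$. Moreover, $\|\Gamma W_{k'}\|\le C\Omega_r/\mu_P$ for all $k'$, and $\|v_k(\theta)\|\le D$ for all $k$ and all $\theta\in\Theta_0$.
\end{lemma}

\begin{proof}
By independence, $V=\E\,W_{k'}\hat\Sigma_wz$. Take expectations in the recursion with $y=\hat\Sigma_wz$ and $x_0=0$. This gives $z-\E x_j=(I-h_j\hat\Sigma_w)(z-\E x_{j-1})$. The numbers $1/h_j$ are the roots of a shifted Chebyshev polynomial $T_r$, so for $s\in[\mu_P,L_P]$,
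\[
\Big|\prod_{j=1}^r(1-h_js)\Big|=\frac{\big|T_r\big(\frac{L_P+\mu_P-2s}{L_P-\mu_P}\big)\big|}{T_r(\cosh a)}\le\frac1{\cosh(ra)}=\delta .
\]
This proves the first claim. For the others, note that $h_j\le1/\mu_P$ and $H\ge\mu_P$, so $\|I-h_j\hat\Sigma_i\|\le H/\mu_P$ for all $i$. Hence $\|W_{k'}\|\le\Omega_r/\mu_P$. Also $\|\Gamma\|\le C$ in both settings, and $\|\theta-\theta_0\|\le3\sqrt{\Delta/\mu_Q}$ on $\Theta_0$.
\end{proof}

The constants \eqref{eq:C} come from the next lemma. It holds even where its right side is negative, which is what allows us to average over iterates.

\begin{lemma}[Linearization]\label{lem:key}
Let $C<\infty$. For every $w\in\cW$ and every $\theta\in\R^d$,
\[
\E_{k\sim w^{\otimes r}}\ip{\nabla R_Q(\theta)}{v_k(\theta)}\ \ge\ \cE_Q(\theta)-C\,\cE_Q(\hat\theta_w).
\]
\end{lemma}

\begin{proof}
Let $e=\theta-\theta_Q^*$, and let $z,V$ be as in Lemma \ref{lem:mean}. The left side equals $2e^\top\Sigma_Q\Gamma V$, and $\hat\theta_w-\theta_Q^*=e-z$. Since $\|V-z\|\le\delta\|z\|$, it suffices to find $\lambda>0$ such that
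\[
2e^\top\Sigma_Q\Gamma V-e^\top\Sigma_Qe+C(e-z)^\top\Sigma_Q(e-z)+\lambda\big(\|V-z\|^2-\delta^2\|z\|^2\big)\ge0
\]
for all vectors $e,z,V$. This expression is a sum over the coordinates of an eigenbasis of $\Sigma_Q$. Consider one coordinate, on which $\Sigma_Q$ acts as $s\in[\mu_Q,L_Q]$ and $\Sigma_Q\Gamma$ acts as $n$. Minimizing over the scalar $V$ leaves
\[
\Phi=\Big((C-1)s-\frac{n^2}\lambda\Big)e^2-2(Cs-n)\,ez+(Cs-\lambda\delta^2)z^2 .
\]
We show that $\Phi\ge0$ for a choice of $\lambda$ that does not depend on $s$.

\emph{Known covariance.} Here $n=C\mu_Qs/q$, where $q=\mu_Q+\delta^2(s-\mu_Q)$. Take $\lambda=C\mu_Q/\delta^2$. Completing the square gives
\[
\Phi=C(s-\mu_Q)\Big(z-\frac{s\delta^2}q\,e\Big)^2+\frac sq\big((C-1)q-Cs\delta^2\big)e^2 .
\]
Since $C-1=\kappa_Q\delta^2/(1-\delta^2)$, we have $(C-1)q-Cs\delta^2=\delta^2(L_Q-s)$. Both terms are therefore nonnegative.

\emph{Unknown covariance.} Write $\phi=ra$ and $\psi=ra-b>0$. Then $C=\coth^2\psi$ and $n=\alpha s$, where $\alpha=\coth\phi\coth\psi$. Take $\lambda=\alpha\sqrt{\mu_QL_Q}\cosh\phi\cosh\psi$. Put $S=s/\sqrt{\mu_QL_Q}\in[e^{-b},e^b]$ and $\tilde z=z\cosh\psi$. Substituting, and using $\coth\psi-\coth\phi=\sinh b/(\sinh\psi\sinh\phi)$, we obtain
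\[
\frac{\sinh^2\psi\,\sinh\phi}s\,\Phi=(\sinh\phi-S\sinh\psi)\,e^2-2\sinh b\cdot e\tilde z+(\sinh\phi-S^{-1}\sinh\psi)\,\tilde z^2 .
\]
The two diagonal coefficients are nonnegative because $\sinh(\psi+b)\ge\exp(b)\sinh\psi$. Since $S+S^{-1}\le2\cosh b$, the determinant of this form is at least
\[
\sinh^2\phi+\sinh^2\psi-2\cosh b\,\sinh\phi\sinh\psi-\sinh^2b,
\]
which vanishes because $b=\phi-\psi$.
\end{proof}

Theorem \ref{thm:upper} is deduced from these lemmas in Appendix \ref{app:conv}. The deterministic version of the argument is short.

\begin{proof}[\bf Proof of Theorem \ref{thm:sq}(i)]
We may assume $\epsilon\le B$. For $\theta\in\Theta_0$, the variable $s=\ip{\nabla\ell(\theta;X,Y)}{v_k(\theta)}$ satisfies $\E e^{|s|/B}\le2$. Clipping it at $\pm R$, where $R=B\log(16B/\epsilon)$, changes its mean by at most $\epsilon/8$. So one query of tolerance $\epsilon/(8R)$ estimates $\ip{\nabla R_Q(\theta)}{v_k(\theta)}$ within $\epsilon/4$.

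Start at $\theta_0$ and estimate all $K^r$ of these inner products. If every estimate is at most $3\epsilon/4$, stop; Lemma \ref{lem:key} then gives $\cE_Q(\theta)\le C\cE^*+\epsilon$. Otherwise we have found $k$ whose inner product is at least $\epsilon/2$. Move to $\theta-\epsilon v_k(\theta)/(4L_QD^2)$ and repeat. Each move lowers $R_Q$ by at least $\epsilon^2/(16L_QD^2)$. Hence the iterates stay in $\Theta_0$, and there are at most $16L_QD^2\Delta/\epsilon^2$ moves.
\end{proof}

\subsection{Hardness Analysis}\label{sec:hard}

Let $K=(r+1)N$ and $d=(r+1)m$. Index coordinates by pairs $(j,l)$, with \emph{level} $j\in\{0,\dots,r\}$ and $l\in[m]$. We call level $r$ the top level and the others the lower levels. Given $A\in\{\pm1\}^{m\times N}$ and a set $I\subseteq[N]$ of size $r+1$, let $u_I$ be the unit vector supported on the top level with entries $m^{-1/2}\prod_{i\in I}A_{li}$. Set
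\[
\theta_0=0,\qquad\mu_P=\frac{\cosh a-1}{r+1},\qquad L_P=\frac{\cosh a+1}{r+1},\qquad\mu_Q=1,\qquad L_Q=\kappa_Q .
\]

\begin{lemma}[Mixtures compute parities]\label{lem:sources}
Given $A$ and $\rho>0$, one can construct $K$ sources, with $m$ examples each, with the following properties. They satisfy Assumption \ref{as:cov} with $H$ and $G$ depending only on $r,a,\rho$. For every $I$ of size $r+1$, there are $w_I\in\cW$ and a unit vector $c_I$ supported on the lower levels such that
\[
\hat\theta_{w_I}=\rho\big(\tanh(ra)\,c_I+\sech(ra)\,u_I\big).
\]
\end{lemma}

\begin{proof}
Let $M$ be the normalized adjacency matrix of the path on $\{0,\dots,r\}$, with entries $(\deg_i\deg_j)^{-1/2}$ for $|i-j|=1$. Its spectrum lies in $[-1,1]$, so $F=\cosh(a)I-M$ is positive definite. Let $F=U^\top U$ be its Cholesky factorization. As $F$ is tridiagonal, $U$ is upper bidiagonal. Put $f=U^{-\top}e_0$. We claim that
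\begin{equation}\label{eq:tail}
|f_r|=\sech(ra)\,\|f\|.
\end{equation}
The vector $x$ with $x_j=\sqrt{\deg_j}\cosh((r-j)a)$ satisfies $(Fx)_j=0$ for $j\ge1$. It is therefore proportional to $F^{-1}e_0$, and $(F^{-1})_{r0}=\sech(ra)(F^{-1})_{00}$. By the symmetry of the path, $(F^{-1})_{rr}=(F^{-1})_{00}=\|f\|^2$. Finally, $U^{-\top}e_r=e_r/U_{rr}$, so $(F^{-1})_{r0}=f_r/U_{rr}$ and $(F^{-1})_{rr}=U_{rr}^{-2}$. Hence $f_r^2=(F^{-1})_{r0}^2/(F^{-1})_{rr}$, which proves \eqref{eq:tail}.

Let $\lambda=\rho\operatorname{sign}(f_r)/\|f\|$. Index the sources by $(j,i)\in\{0,\dots,r\}\times[N]$. The $l$th example of source $(j,i)$ is
\[
(x,y)=\begin{cases}
\big(\sqrt m\,U_{00}\,e_{(0,l)},\ \ \lambda A_{li}\big)&\text{if }j=0,\\[1mm]
\big(\sqrt m\,(U_{jj}\,e_{(j,l)}+U_{j-1,j}A_{li}\,e_{(j-1,l)}),\ \ 0\big)&\text{if }j\ge1 .
\end{cases}
\]
Each source covariance has norm $\|Ue_j\|^2=\cosh a$. So we may take $H=\cosh a$ and $G=|\lambda|\sqrt{\cosh a}$.

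For $I=\{i_0<\dots<i_r\}$, let $w_I$ be uniform on the sources $(j,i_j)$. Put $\chi_{jl}=A_{li_0}\cdots A_{li_j}$, and change variables by $\theta_{(j,l)}=\chi_{jl}\vartheta_{jl}/\sqrt m$. Writing $\vartheta_l=(\vartheta_{0l},\dots,\vartheta_{rl})$, we get
\[
\hat R_{w_I}(\theta)=\frac1{(r+1)m}\sum_{l=1}^m\|U^\top\vartheta_l-\lambda e_0\|^2,\qquad\|\theta\|^2=\frac1m\sum_{l=1}^m\|\vartheta_l\|^2 .
\]
The matrices $UU^\top$ and $F$ have the same spectrum, so $w_I\in\cW$. The minimizer is $\vartheta_l=\lambda f$ for all $l$. It has norm $\rho$, and by \eqref{eq:tail} its top level is $\rho\sech(ra)u_I$.
\end{proof}

\paragraph{Target Distributions.}
Let $\omega=e^{ra}$ and $\bar\kappa=\min\{\kappa_Q,\omega^2\}$. Define
\[
\Xi=\begin{pmatrix}1&0\\0&\kappa_Q\end{pmatrix}\ \text{ if $\Sigma_Q$ is known},\qquad
\Xi=\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{\bar\kappa-1}{1+\omega^2}\begin{pmatrix}1&-\omega\\-\omega&\omega^2\end{pmatrix}\ \text{ otherwise}.
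\]
Let $P_{\rm low}$ and $P_{\rm top}$ be the coordinate projections onto the lower and top levels, and put
\[
\Sigma_I=\Xi_{11}P_{\rm low}+\Xi_{22}P_{\rm top}+\Xi_{12}\big(c_Iu_I^\top+u_Ic_I^\top\big).
\]
This matrix acts as $\Xi$ on the span of $c_I$ and $u_I$, and its spectrum lies in $[1,\kappa_Q]$. In the known case it does not depend on $I$. Under the target $Q_I$, we draw $X\sim\mathcal N(0,\Sigma_I)$ and $Y=X^\top\Sigma_I^{-1}u_I+\mathcal N(0,1)$. With $\Delta=(\Xi^{-1})_{22}\le1$,
\begin{equation}\label{eq:risk}
\cE_{Q_I}(\theta)=\Delta-2\ip\theta{u_I}+\theta^\top\Sigma_I\theta .
\end{equation}
Assumption \ref{as:noise} holds with $\sigma=O(\sqrt{\kappa_Q})$. Let $p=(\tanh(ra),\sech(ra))^\top$, and use the sources of Lemma \ref{lem:sources} with $\rho=\delta/(p^\top\Xi p)$. These instances form a bounded family.

\begin{lemma}\label{lem:gap}
Under $Q_I$, we have $\cE^*\le\cE_{Q_I}(\hat\theta_{w_I})=\Delta/C$. Every $\theta$ with $|\ip\theta{u_I}|\le\xi\|\theta\|$ has $\cE_{Q_I}(\theta)\ge\Delta-\xi^2$.
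\end{lemma}

\begin{proof}
By \eqref{eq:risk}, $\cE_{Q_I}(\hat\theta_{w_I})=\Delta-\delta^2/(p^\top\Xi p)$. In the known case, this is $1/\kappa_Q-1/(\sinh^2(ra)+\kappa_Q)=\Delta/C_r^\circ$. In the unknown case,
\[
\delta=\frac{2\omega}{1+\omega^2},\qquad p^\top\Xi p=\frac{\omega^2+\bar\kappa}{1+\omega^2},\qquad\Delta=\frac{\omega^2+\bar\kappa}{\bar\kappa(1+\omega^2)} .
\]
So the risk is $\Delta\,(\omega^2-\bar\kappa)^2/(\omega^2+\bar\kappa)^2$. This equals $\Delta\tanh^2(ra-b)$ if $ra>b$, and zero otherwise. The last claim follows from $\|\theta\|^2-2\xi\|\theta\|\ge-\xi^2$.
\end{proof}

To beat the factor $C$, a learner must therefore output a vector correlated with $u_I$, and there are about $K^{r+1}$ candidates for $u_I$. The lower levels encode shorter parities, which would be easier to find. But under $Q_I$, the joint law of the lower-level features and the label does not depend on $I$. Appendix \ref{app:lower} uses this to finish the proofs.

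\section{Conclusion}

For linear regression under bounded covariate shift, adaptation to the best mixture of many sources is possible in polynomial time, up to any factor $1+\gamma$, with the statistical remainder of convex aggregation. The shift determines the exponent of the running time, and in the statistical query model the trade-off is given exactly by \eqref{eq:C}.

For unrestricted algorithms, our lower bound is conditional and fixes the exponent only up to a constant factor. Our hard instances also use singular sources whose mixtures are well conditioned. Smaller factors may be attainable when every individual source obeys the bounds $\mu_P$ and $L_P$.

\appendix

\section{Proof of Convergence}\label{app:conv}

We use one elementary fact, obtained by expanding the exponential series. If $\E e^{|Z|/B}\le2$ and $|\beta|\le1/B$, then
\begin{equation}\label{eq:mgf}
\E e^{\beta Z}\le1+\beta\,\E Z+\beta^2B^2\le\exp\big(\beta\,\E Z+\beta^2B^2\big).
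\end{equation}
Throughout this appendix, $w\in\cW$ attains $\cE^*$.

\subsection{Proof of Theorem \ref{thm:upper}(i)}

Write $T=n_Q$ and $\bar s_t(k)=\ip{\nabla R_Q(\theta_t)}{v_k(\theta_t)}$. Extend $s_t$ and $\bar s_t$ linearly to distributions over indices. Let $\nu$ be either the point mass at the index $0$ or $w^{\otimes r}$. Put $Z_t=\sum_k\pi_t(k)e^{\beta s_t(k)}$. The weight update telescopes, so for every $u\le T$,
\begin{equation}\label{eq:hedge}
\beta\sum_{t<u}s_t(\nu)\le\log(K^r+1)+\sum_{t<u}\log Z_t .
\end{equation}

Let $T'$ be the first time at which $\theta_t\notin\Theta_0$, or $T$ if there is no such time. Fix $t<T'$ and condition on the past. By Assumption \ref{as:noise}, Lemma \ref{lem:mean} and Jensen's inequality, each of $s_t(k)$, $s_t(\nu)$ and $\bar s_t(k_t)$ satisfies the hypothesis of \eqref{eq:mgf}. Their means are $\bar s_t(k)$, $\bar s_t(\nu)$ and $\bar s_t(\pi_t)$. Hence each of the increments
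\[
\beta\bar s_t(\nu)-\beta s_t(\nu),\qquad\log Z_t-\beta\bar s_t(\pi_t),\qquad\beta\bar s_t(\pi_t)-\beta\bar s_t(k_t)
\]
has conditional exponential moment at most $e^{\beta^2B^2}$. With the two choices of $\nu$, there are four such sequences. Apply the maximal inequality for nonnegative supermartingales to each. With probability at least $1-\tau$, all their partial sums up to time $T'$ are at most $\beta^2B^2T+\log(4/\tau)\le2\Lambda$.

Adding these bounds to \eqref{eq:hedge}, we get for both $\nu$ and all $u\le T'$,
\[
\sum_{t<u}\bar s_t(\nu)\le\sum_{t<u}\bar s_t(k_t)+\frac{7\Lambda}\beta .
\]
Since $R_Q$ is quadratic, $\cE_Q(\theta_{t+1})\le\cE_Q(\theta_t)-\eta\,\bar s_t(k_t)+\eta^2L_QD^2$ for $t<T'$. Our parameters satisfy $7\eta\Lambda/\beta=7\Delta/8$ and, as $B^2\ge L_Q\Delta D^2$, also $\eta^2L_QD^2T\le\Delta/8$. Therefore
\begin{equation}\label{eq:master}
\cE_Q(\theta_u)+\eta\sum_{t<u}\bar s_t(\nu)\le2\Delta\qquad\text{for all }u\le T'.
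\end{equation}

For the point mass at $0$, the sum vanishes. So $\theta_{T'}\in\Theta_0$, which means that $T'=T$ and all iterates lie in $\Theta_0$. For $\nu=w^{\otimes r}$ and $u=T$, inequality \eqref{eq:master} and Lemma \ref{lem:key} give
\[
\frac1T\sum_{t<T}\cE_Q(\theta_t)\le C\cE^*+\frac{2\Delta}{\eta T}=C\cE^*+16B\sqrt{\Lambda/T}.
\]
Both bounds pass to the average $\hat\theta$ by convexity.\qed

\subsection{Proof of Theorem \ref{thm:upper}(ii)}

Consider a round that starts at $\theta\in\Theta_0$, and condition on the past. Let $g=\nabla R_Q(\theta)$. The batch size $n=\lfloor n_Q/J\rfloor$ is at least $\Lambda'$. By \eqref{eq:mgf} and Chernoff's bound, any fixed unit vector $v$ satisfies $\ip{\hat g-g}v\le2\sigma\sqrt{\Lambda'/n}$ with probability at least $1-e^{-\Lambda'}$. The unit sphere in the range of each $\Pi_{k'}(\theta)$ has a $\frac12$-net of at most $5^K$ points. So, with probability at least $1-\tau/J$,
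\[
\max_{k'}\|\Pi_{k'}(\theta)(\hat g-g)\|\le\zeta .
\]

Assume this event, and let $p=\max_{k'}\|\Pi_{k'}(\theta)g\|$. If the algorithm stops, then $p\le5\zeta$. If it moves, then $\ip g{\hat p}\ge\frac34\|\hat p\|^2$ and $\|\hat p\|\ge\frac45p$, so the risk falls by at least
\[
\frac{\ip g{\hat p}}{2L_Q}-\frac{\|\hat p\|^2}{4L_Q}\ge\frac{\|\hat p\|^2}{8L_Q}\ge\frac{p^2}{13L_Q}.
\]
By induction, with probability at least $1-\tau$ these statements hold in every round, and the risk never increases.

Now suppose that $\cE_Q(\theta)>(1+\gamma)C\cE^*$. Then $\|\theta-\hat\theta_w\|\le2\sqrt{\cE_Q(\theta)/\mu_Q}$. For every $k'$, the vector $\sum_iw_iv_{(i,k')}(\theta)=\Gamma W_{k'}g_w(\theta)$ lies in the range of $\Pi_{k'}(\theta)$. By Lemma \ref{lem:mean}, its norm is at most $C\Omega_r\kappa_P\|\theta-\hat\theta_w\|$. Lemma \ref{lem:key} therefore gives
\[
\frac\gamma2\,\cE_Q(\theta)\le\cE_Q(\theta)-C\cE^*\le2p\,C\Omega_r\kappa_P\sqrt{\cE_Q(\theta)/\mu_Q},
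\]
that is, $p^2\ge\mu_Q\cE_Q(\theta)/\Upsilon^2$.

If the output has risk above $(1+\gamma)C\cE^*$, then so did every earlier iterate, and there are two cases. If the algorithm stopped early, then
\[
\cE_Q(\hat\theta)\le\frac{25\Upsilon^2\zeta^2}{\mu_Q}\le\frac{800\Upsilon^2\sigma^2J\Lambda'}{\mu_Qn_Q}.
\]
Otherwise, each of the $J$ rounds multiplied the risk by at most $1-1/(13\Upsilon^2\kappa_Q)$, so $\cE_Q(\hat\theta)\le\Delta/n_Q$.\qed

\section{Missing Proofs in Section \ref{sec:hard}}\label{app:lower}

Constants in this appendix may depend on $r,\kappa_P,\kappa_Q$ and $C'$.

\subsection{Proof of Theorem \ref{thm:sq}(ii)}

For uniform $A$ and $I\ne I'$, the inner product $\ip{u_I}{u_{I'}}$ is an average of $m$ independent uniform signs. By Hoeffding's inequality and a union bound, we can fix $A$ such that
\[
|\ip{u_I}{u_{I'}}|\le\iota=O\big(\sqrt{\log K/d}\big)\qquad\text{for all }I\ne I'.
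\]
This fixes the sources. Only the target depends on $I$.

Let $Q_0$ be the law under which $X_{\rm low}$, $X_{\rm top}$ and $Y$ are independent centered Gaussians, with independent coordinates of variances $\Xi_{11}$, $\Xi_{22}$ and $1+\Delta$, respectively. Under $Q_I$ we have $\E XY=u_I$ and $\E Y^2=1+\Delta$. So each of $(X_{\rm low},Y)$ and $X_{\rm top}$ has the same law under $Q_I$ as under $Q_0$. Their cross-covariance under $Q_I$ is the rank-one matrix $u_I(\Xi_{12}c_I^\top,1)$.

It follows that $\mathcal L_I=dQ_I/dQ_0$ is the density of a standard bivariate normal pair, relative to an independent pair, evaluated at $\ip X{u_I}/\sqrt{\Xi_{22}}$ and at one standardized linear form of $(X_{\rm low},Y)$. The correlation $\varrho$ of this pair is given by
\[
\varrho^2=\frac1{\Xi_{22}}\Big(\frac{\Xi_{12}^2}{\Xi_{11}}+\frac1{1+\Delta}\Big).
\]
It does not depend on $I$, $K$ or $d$, and $\varrho^2<1$ because $Q_I$ is nondegenerate. Thus
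\[
\E_{Q_0}(\mathcal L_I-1)^2=\frac{\varrho^2}{1-\varrho^2}=:\chi,\qquad\E_{Q_0}[\mathcal L_I-1\mid X_{\rm low},Y]=0 .
\]

Gebelein's inequality \cite{Geb} states that $|\E f(Z)f'(Z')|\le|\operatorname{corr}(Z,Z')|\,\|f\|_2\|f'\|_2$ for jointly Gaussian $Z,Z'$ and centered, square-integrable $f(Z),f'(Z')$. Apply it conditionally on $(X_{\rm low},Y)$, and then use the Cauchy--Schwarz inequality. This gives
\[
|\E_{Q_0}(\mathcal L_I-1)(\mathcal L_{I'}-1)|\le\iota\chi\qquad\text{for }I\ne I'.
\]

Fix a query $\varphi$, and suppose that $|\E_{Q_I}\varphi-\E_{Q_0}\varphi|>\zeta$ for $n$ sets $I$. Sum the corresponding functions $\mathcal L_I-1$ with the appropriate signs, and take the inner product with $\varphi$ in $L^2(Q_0)$. Cauchy--Schwarz gives $n^2\zeta^2\le\chi(n+n^2\iota)$. For small $c_0$ we have $\zeta^2\ge2\chi\iota$, and so $n\le2\chi/\zeta^2$.

Let $\epsilon_0=\frac12\Delta(1-C'/C)$. The same argument in $\R^d$ shows that, for any fixed $\theta$, at most $2/\epsilon_0$ sets $I$ satisfy $|\ip\theta{u_I}|>\sqrt{\epsilon_0}\|\theta\|$. This requires $\epsilon_0\ge2\iota$, which again holds for small $c_0$.

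Let the oracle answer $\E_{Q_0}\varphi$ whenever that answer is valid, and answer exactly otherwise. Fix the learner's coins and run it on the answers $\E_{Q_0}\varphi$. This produces queries and an output $\hat\theta$ that do not depend on $I$. For all but $2\chi c_0K^{r+1}+2/\epsilon_0$ of the $\binom N{r+1}$ sets $I$, this is also the true run, and $|\ip{\hat\theta}{u_I}|\le\sqrt{\epsilon_0}\|\hat\theta\|$. For small $c_0$, the exceptions make up at most a tenth of all sets. For the remaining sets, Lemma \ref{lem:gap} gives
\[
\cE_{Q_I}(\hat\theta)\ge\Delta-\epsilon_0=C'\Delta/C+\epsilon_0\ge C'\cE^*+\epsilon_0 .
\]
Averaging over the coins yields one set $I$ for which this holds with probability at least $0.9$. If $C=\infty$, then $\cE^*=0$ by Lemma \ref{lem:gap}.\qed

\subsection{Proof of Theorem \ref{thm:lpn} and Corollary \ref{cor}}

Use the construction for known covariance, so that $C=C_r^\circ$, $\Sigma_Q=P_{\rm low}+\kappa_QP_{\rm top}$ and $\Delta=1/\kappa_Q$. Set $\epsilon_0=\frac14\Delta(1-C'/C)$ and $\nu=\epsilon_0/(80C')$.

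Given $(A,y)$, build the sources of Lemma \ref{lem:sources} from $A$. Let $u$ be the vector $y/\sqrt m$, placed on the top level. Draw $n_Q$ target examples with $X\sim\mathcal N(0,\Sigma_Q)$ and $Y=X^\top u/\kappa_Q+\mathcal N(0,1)$. These instances form a bounded family, and \eqref{eq:risk} holds with $u$ in place of $u_I$. Run the learner, compute $\cE_Q(\hat\theta)$, and accept if $\cE_Q(\hat\theta)<\Delta-\epsilon_0$.

\emph{Planted case.} By Markov's inequality, with probability at least $0.95$ at most $20\nu m$ entries are flipped. Then $\ip u{u_I}\ge1-40\nu$. Since $\rho\delta=1/(\sinh^2(ra)+\kappa_Q)\le1$, equation \eqref{eq:risk} and Lemma \ref{lem:gap} give $\cE^*\le\Delta/C+80\nu$. If the learner also succeeds, then
\[
\cE_Q(\hat\theta)\le C'\Delta/C+2\epsilon_0=\Delta-2\epsilon_0 .
\]
So we accept with probability at least $0.85$.

\emph{Null case.} Let $\mathcal O$ consist of $A$, the target sample and the learner's coins. Compare its law given $u$ with the law in which the target labels are pure noise. This bounds the mutual information by $I(u;\mathcal O)\le n_Q\Delta/2\le n_Q/2$. As in Lemma \ref{lem:gap}, acceptance implies $|\ip{\hat\theta}u|>\sqrt{\epsilon_0}\|\hat\theta\|$. If $u$ were independent of $\mathcal O$, Hoeffding's inequality would bound the probability of this event by $2e^{-m\epsilon_0/2}$, which is at most $e^{-m\epsilon_0/4}$ for small $c_0$. The data processing inequality for relative entropy then gives
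\[
\Pr(\text{accept})\le\frac{n_Q/2+\log2}{m\epsilon_0/4}.
\]
This is at most $0.1$ for small $c_0$, which proves Theorem \ref{thm:lpn}.

The corollary is trivial if $r_\gamma^\circ=1$. Otherwise take $r=r_\gamma^\circ-1$, so that $C'=1+\gamma<C_r^\circ$. Choose $m=\Theta(N^t)$ large enough that $n_Q\le c_0d$ and $m\ge1/c_0$. Then $dn_P=O(N^{2t+1})$, and the distinguisher for $r_\gamma^\circ$-sparse parity runs in time $O(N^{5t+2})$. The assumption forces $5t+2\ge c_1r_\gamma^\circ$.\qed

\end{document}
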